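\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem}
\usepackage[most]{tcolorbox}
\newtcolorbox{graybox}{colback=gray!10,colframe=gray!10,boxrule=0pt,arc=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cO}{\mathcal O}
\newcommand{\alg}{\texttt{AdaR-Cover}}

\title{The Adaptation Frontier of Heavy-Tailed Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for heavy-tailed bandits are usually tuned with two numbers, $\epsilon$ and $u$, such that the rewards satisfy $\E[|Y|^{1+\epsilon}]\le u$. In multi-armed bandits, not knowing them costs a polynomial factor in the regret, and Explore-Then-Commit is optimal. We determine the minimax cost in stochastic contextual bandits with $K$ actions and a class of $N$ policies, for every $\epsilon>0$. A family of scale-free regret guarantees, one for each $\epsilon$, can be attained by a single strategy if and only if it satisfies an explicit system of pairwise inequalities. The characterization is tight in $K$, $\log N$ and the horizon $T$, up to powers of $\log T$, and an oracle-efficient algorithm attains every solution of the system.

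Both conclusions of the multi-armed theory change. With two actions and an unknown second moment, the minimax regret is $T^{2/3}+T^{4/7}(\log N)^{3/7}$, and Explore-Then-Commit is polynomially suboptimal for large classes. Moreover, adaptation can be free with no further assumption on the rewards. For fixed $K$ and $\log N=T^\alpha$ with $\alpha<1$, the known-parameter rate is attainable if and only if $\epsilon\le(\sqrt5-1)/2$ and $\alpha\ge\epsilon/(1+2\epsilon)$.
\end{abstract}

\section{Introduction}

In advertising, pricing and finance, much of the revenue comes from a few very large outcomes, and each decision is taken after observing side information. Heavy-tailed contextual bandits model both features. In each of $T$ rounds, the learner sees a context and chooses one of $K$ actions, and it competes with the best of $N$ policies. The reward $Y$ is only required to satisfy $\E[|Y|^{1+\epsilon}]\le u$, conditionally on the context and the action. Let $d=\log(NT)$. When $\epsilon$ and $u$ are known, the minimax regret is, up to logarithmic factors, $u^{\frac1{1+\epsilon}}$ times the \emph{oracle rate} (Theorem~\ref{thm:oracle})
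\begin{equation}\label{eq:oracle}
\Psi_\epsilon=T\,(Kd/T)^{\min\left\{\frac{\epsilon}{1+\epsilon},\frac12\right\}}.
\end{equation}

A learner rarely knows $(\epsilon,u)$, and cannot certify a value of $u$ from data. \citet{gm25} therefore asked which regret guarantees remain possible without these parameters. For multi-armed bandits and $\epsilon\le1$, \citet{gm26} showed that the best rate with unknown $u$ is $T(K/T)^{\frac{\epsilon}{1+2\epsilon}}$, and that Explore-Then-Commit (ETC) attains it. The obstacle there is a large reward that the learner has never seen. Contexts add a second obstacle. The learner may see many large rewards and still not know whether they are spread over all contexts, where they are harmless, or concentrated on a few, where they change the best action.

\paragraph{Contributions.}
We show that these two obstacles account for the whole price of adaptation. Let $\Phi_\epsilon$ be the smallest number such that a given strategy has regret at most $u^{\frac1{1+\epsilon}}\Phi_\epsilon$ for all $u$ simultaneously. We give an explicit function $F$ such that, up to powers of $\log T$, the profiles $(\Phi_\epsilon)_{\epsilon>0}$ that can be attained for every class of $N$ policies are exactly the solutions of
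\begin{equation}\label{eq:intro}
\Phi_\epsilon\ge T\,F_{\epsilon,\epsilon'}(\Phi_{\epsilon'})\qquad\text{for all }\epsilon,\epsilon'.
\end{equation}
Necessity is Theorem~\ref{thm:lower}. Sufficiency is Theorem~\ref{thm:upper}, which analyzes a new algorithm, \texttt{Adaptive Robust Cover} (\alg). It accesses the class through $\widetilde\cO(\sqrt{KT/d})$ calls to a standard optimization oracle. The constants in both theorems do not depend on $\epsilon$, and moments of order above two are included.

Solving \eqref{eq:intro} for a single exponent gives the minimax regret with unknown $u$ (Corollary~\ref{cor:u}). For finite variance it is
\begin{equation}\label{eq:variance}
K^{1/3}T^{2/3}+\min\bigl\{(Kd)^{1/3}T^{2/3},\ (KT)^{4/7}d^{3/7}\bigr\}.
\end{equation}
With two actions, competing with $\exp(T^{2/9})$ policies is thus no harder than competing with two arms. In contrast, ETC pays $(Kd)^{1/3}T^{2/3}$ (Corollary~\ref{cor:etc}).

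Finally, for fixed $K$, we determine when the price vanishes (Corollary~\ref{cor:free}). If $1+\bar\epsilon$ is at most the golden ratio and $d\ge T^{\bar\epsilon/(1+2\bar\epsilon)}$, one strategy attains the oracle rate for all $u$ and all $\epsilon\le\bar\epsilon$ at once. Above the golden ratio, the price is polynomial for every $d=T^\alpha$ with $\alpha<1$.

\section{Heavy-Tailed Contextual Bandits}

\paragraph{Interaction Protocol.}
The learner is given a horizon $T$ and a class $\Pi$ of at most $N$ policies $\pi:\mathcal X\to[K]$. An instance $\nu$ consists of a context distribution on $\mathcal X$ and of reward distributions $\nu_{x,a}$ on $\mathbb R$, all unknown. In round $t$, the learner observes an independent context $X_t$, chooses an action $A_t$, possibly at random, and receives $Y_t\sim\nu_{X_t,A_t}$. The regret is
\[
R_T(\nu)=T\max_{\pi\in\Pi}\E\bigl[\mu(X,\pi(X))\bigr]-\E\sum_{t=1}^TY_t,
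\]
where $\mu(x,a)$ is the mean of $\nu_{x,a}$. Multi-armed bandits are the case of one context and $N=K$. Our upper bounds hold for every class. Our lower bounds use the \emph{advice class} $\Pi_N$, in which the context lists the recommendations of $N$ experts: $\mathcal X=[K]^N$ and $\pi_i(x)=x_i$.

\paragraph{Heavy Tails.}
For $\epsilon>0$, the scale of an instance and the moment class are
\[
U_\epsilon(\nu)=\sup_{x,a}\bigl(\E_{Y\sim\nu_{x,a}}[|Y|^{1+\epsilon}]\bigr)^{\frac1{1+\epsilon}},
\qquad
\mathcal H_{\epsilon,u}=\{\nu:U_\epsilon(\nu)^{1+\epsilon}\le u\}.
\]
We write
\[
p=1+\epsilon,\qquad \rho=\frac{\epsilon}{1+\epsilon},\qquad \ell=\log T,\qquad d=\log(NT),
\]
and define $p'$ and $\rho'$ from $\epsilon'$ in the same way. We assume $2\le K\le N$ and $Kd\le T$, which gives $T\ge5$ and $\ell\ge1.6$. The letter $C$ and the symbol $\cO$ refer to numerical constants, which we do not optimize. The symbol $\widetilde\cO$ hides powers of $\ell$, but never of $\log N$.

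\paragraph{$(\epsilon,u)$-adaptivity.}
Heavy-tailed bandits were introduced by \citet{bcl13}. \citet{gmgm24} proved that the known-parameter rates are out of reach when $u$ or $\epsilon$ is unknown. These rates can be recovered under conditions on the optimal arm \citep{hdh22,gmgm24,chdh25}, and \citet{dn26} characterize such conditions for gap-dependent guarantees. The closest work to ours is \citet{gm26}, which builds on the study of unknown ranges by \citet{hs23}. It proves a pairwise lower bound across exponents and matches it along a one-parameter family of profiles. None of these works has contexts. With full information, adaptation is free \citep{si26}.

\paragraph{Contextual Bandits.}
For rewards in a known interval, regret of order $\sqrt{KdT}$ is attainable \citep{acfs02}, also with an optimization oracle \citep{dudik11,agarwal14}. Bounds that scale with an average variance or prediction error are known to be harder to obtain with contexts than without \citep{wla20,jqrw24}. \citet{yjaz25} treat heavy tails for realizable classes of small eluder dimension. They require a finite variance, and a fourth-moment condition when that variance is unknown.

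\begin{graybox}
The first two questions of \citet{gm25} ask for the best assumption-free rates with unknown $(\epsilon,u)$, and for algorithms attaining them. \textbf{We answer both for the distribution-free regret of contextual bandits, at every moment order.}
\end{graybox}

\section{Regret Rates in Heavy-Tailed Contextual Bandits}

We first record the benchmark. All proofs are in the appendix.

\begin{theorem}[Oracle rate]\label{thm:oracle}
Let $\epsilon,u>0$. For every class, a strategy that knows $(\epsilon,u)$ can guarantee regret at most $C\ell^2u^{1/p}\Psi_\epsilon$ on $\mathcal H_{\epsilon,u}$. For $\Pi_N$, every strategy has regret at least $u^{1/p}\Psi_\epsilon/(C\ell)$ on some instance of $\mathcal H_{\epsilon,u}$.
\end{theorem}

We measure parameter-free strategies with the normalization of \citet{gm26}.

\begin{definition}[Regret profile]
The regret profile of a strategy is
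\[
\Phi_\epsilon=\sup_{\nu:\,0<U_\epsilon(\nu)<\infty}\frac{R_T(\nu)}{U_\epsilon(\nu)},\qquad\epsilon>0.
\]
\end{definition}

Always $\Phi_\epsilon\le2T$. A bound on one value $\Phi_\epsilon$ expresses adaptation to $u$. Bounds for all $\epsilon$ in a set $\mathcal E$ express adaptation to both parameters. The next definition describes which bounds are compatible.

\begin{definition}[Admissible profile]\label{def:adm}
For $\epsilon,\epsilon',\lambda,L>0$, let $\kappa=\min\{1,\epsilon(1+\epsilon')\}/(1+\epsilon)$ and
\[
G_{\epsilon,\epsilon'}(\lambda)=(K\lambda)^{\rho}\min\{1,K\lambda^{\rho'}\}^{\kappa},
\qquad
F_{\epsilon,\epsilon'}(L)=\min\bigl\{1,\ (K/L)^{\rho}+G_{\epsilon,\epsilon'}(d/L)\bigr\}.
\]
Positive numbers $(\phi_\epsilon)_{\epsilon\in\mathcal E}$, indexed by a nonempty set $\mathcal E\subseteq(0,\infty)$, are \emph{admissible} if $\phi_\epsilon\ge TF_{\epsilon,\epsilon'}(\phi_{\epsilon'})$ for all $\epsilon,\epsilon'\in\mathcal E$.
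\end{definition}

\section{$(\epsilon,u)$-adaptivity: \textit{Seeing the tail is not enough}}

\begin{theorem}[The frontier is necessary]\label{thm:lower}
For every strategy for $\Pi_N$, the profile $(C\ell\,\Phi_\epsilon)_{\epsilon>0}$ is admissible.
\end{theorem}

The term $(K/L)^\rho$ in $F$ is the multi-armed obstacle of \citet[Theorem~8]{gm26}. The term $G$ is new. In the instances that produce it, some policy of the class is optimal at every context, so misspecification plays no role.

\paragraph{The Construction for $K=2$ and $\epsilon=1$.}
We give the idea, ignoring constants and logarithms. A safe action pays $1$. A risky action pays $h=\sqrt{L/d}$ with probability $d/L$, and $0$ otherwise. This instance has unit scale. A strategy with $\Phi_1=L$ therefore tries the risky action about $L$ times, and sees about $d$ large rewards.

Now move all large rewards to the contexts where one hidden policy recommends the risky action, and let these contexts have probability about $1/h$. The risky action becomes optimal on them, and the scale grows to $\sqrt h$. The marginal law of its reward is unchanged. Moreover, $d$ large rewards do not reveal that a hidden policy exists, because many of the $N$ policies fit them by chance. The normalized regret is then $Th^{-3/2}=T(d/L)^{3/4}$. Requiring this to be at most $L$ gives $L\ge T^{4/7}d^{3/7}$.

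\paragraph{The Golden Ratio.}
In general, the adversary also chooses the ratio $g\in(0,1]$ between the gap and the scale of the first instance. This leads to
\begin{equation}\label{eq:var}
G_{\epsilon,\epsilon'}(\lambda)=\max_{0<g\le1}\ (K\lambda g)^{\rho}\min\Bigl\{1,\frac{K(\lambda g)^{\rho'}}{g}\Bigr\}^{1/p},
\end{equation}
where the minimum is, up to constants, the probability of the hidden set of contexts. When $\epsilon=\epsilon'$ and the minimum is below one, the exponent of $g$ is $(p^2-p-1)/p^2$. Above the golden ratio, the worst case is a large gap on a small set. Below it, the worst case is a small gap on a constant fraction of the contexts, as in the problem with known parameters.

\section{Greedy Covering suffices for $(\epsilon,u)$-adaptivity}

Algorithm~\ref{alg} takes the target profile $\phi$ as an input. This input selects a point on the frontier and carries no information about the instance.

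We add the $K$ constant policies to $\Pi$. This can only increase the regret, and now $|\Pi|\le2N$. The algorithm plays mixtures $Q$ of policies. We write $Q(a|x)$ for the probability of action $a$ at context $x$, and $Q_1$ for the uniform mixture of the constant policies. Values and their estimates extend linearly to mixtures. Let $[y]_b=\max\{-b,\min\{y,b\}\}$.

\begin{algorithm}[t]
\caption{\texttt{Adaptive Robust Cover} (\alg)}\label{alg}
\small
\begin{algorithmic}[1]
\REQUIRE Class $\Pi$, horizon $T$, admissible profile $(\phi_\epsilon)_{\epsilon\in\mathcal E}$. Execution ends after round $T$.
\STATE Play $Q_1$ for $n_0=\lceil\inf_{\mathcal E}\phi_\epsilon\rceil$ rounds. Set $M=\max_{t\le n_0}|Y_t|$ and $\widehat U_\epsilon=\bigl(\frac1{n_0}\sum_{t\le n_0}|Y_t|^{1+\epsilon}\bigr)^{1/(1+\epsilon)}$.
\STATE If $M=0$, play $Q_1$ until the end. Otherwise, replace every later reward $Y_t$ by $[Y_t]_M$.
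\STATE Set $\Delta_k=2^{2-k}M$ for $k\ge1$, and $s_1=\Delta_1$, $v_1=-M$, $\widehat\omega_1\equiv1$.
\FOR{epochs $k=1,2,\dots$, interrupting as soon as a mixture is rejected by \eqref{eq:reject}}
\STATE Set $B_k=\inf_{\epsilon\in\mathcal E}\phi_\epsilon\max\{s_k,\widehat U_\epsilon\}$.
\STATE Play $Q_k$ in fresh batches of sizes $n=2^j\lceil B_k/\Delta_k\rceil$, $j=0,1,\dots$, until a batch passes the test \eqref{eq:test}. Let $\widehat V$ be the estimate from that batch, and $\widehat V^*=\max_\pi\widehat V(\pi)$.
\STATE Set $W=\max\bigl\{K,\lceil K(\widehat V^*-\widehat V(Q_1))/\Delta_{k+1}\rceil\bigr\}$, $s_{k+1}=W\Delta_{k+1}/K$, $v_{k+1}=\max\{v_k,\widehat V^*-13\ell\Delta_{k+1}\}$.
\STATE Play $Q_k$ for $m=\lceil16dW^2/K\rceil$ more rounds. Let $\widehat\E$ be the average over their contexts.
\STATE Build $Q_{k+1}$ by \eqref{eq:greedy}, and set $\widehat\omega_{k+1}(\pi)=\widehat\E\bigl[1/(KQ_{k+1}(\pi(X)|X))\bigr]$.
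\ENDFOR
\STATE In each remaining round, play the non-rejected mixture of largest index, and keep applying \eqref{eq:reject}.
\end{algorithmic}
\end{algorithm}

\paragraph{Exploration Budget.}
The pilot moments $\widehat U_\epsilon$ average over contexts, so they can be far below $U_\epsilon$. We use them only to decide how much regret is affordable. The budget $B_k$ is affordable at every exponent in $\mathcal E$. Epoch $k$ aims at accuracy $\Delta_k$, so it can last about $B_k/\Delta_k$ rounds. The number $s_k$ tracks the per-round cost of uniform play.

\paragraph{Robust Estimator.}
For a batch of $n$ rounds in epoch $k$, set $\tau=n\Delta_k/(2^{11}d)$ and
\[
\xi_t(\pi)=\Bigl[\frac{Y_t}{Q_k(A_t|X_t)}\Bigr]_\tau\ind\{A_t=\pi(X_t)\},\qquad
\widehat V(\pi)=\frac1n\sum_t\xi_t(\pi),\qquad
\widehat H(\pi)=\frac1{n\tau}\sum_t\xi_t(\pi)^2.
\]
The batch passes the variance test if
\begin{equation}\label{eq:test}
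\widehat H(\pi)\le\frac{\Delta_k}{64}\bigl(1+\widehat\omega_k(\pi)\bigr)\qquad\text{for all }\pi\in\Pi.
\end{equation}
A failed test shows that the scale is large enough to pay for a batch twice as long.

\paragraph{Greedy Cover.}
Let $\pi_1,\dots,\pi_K$ be the constant policies, and let $c_j(x,a)=\#\{i\le j:\pi_i(x)=a\}$. For $j=K+1,\dots,W$, choose
\begin{equation}\label{eq:greedy}
\pi_j\in\argmax_{\pi\in\Pi}\ \widehat V(\pi)+s_{k+1}\,\widehat\E\Bigl[\frac1{c_{j-1}(X,\pi(X))}\Bigr].
\end{equation}
Then $Q_{k+1}$ is the uniform mixture of $\pi_1,\dots,\pi_W$. It has small estimated regret, and it keeps the importance weights of good policies small. This design principle, and the induction used to analyze it, are due to \citet{dudik11} and \citet{agarwal14}. Rule \eqref{eq:greedy} is close to the Online Cover heuristic of the latter paper.

\paragraph{Safeguard.}
Once $\Delta_k$ falls below a level that depends on the unknown scale, clipping may bias the estimates. The learner cannot tell when this happens. We therefore treat $v_k$ as a promised value for $Q_k$ and check the promise, in the spirit of the elimination tests of \citet{pdgb20}. Suppose that $Q_k$ is played in a round $t>n_0$. Let $\mathcal T_k(t)$ be the set of rounds in $(n_0,t]$ in which it was played. We reject $Q_k$ if
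\begin{equation}\label{eq:reject}
\sum_{i\in\mathcal T_k(t)}(Y_i-v_k)<-17\ell S_t,\qquad\text{where } S_t=\Bigl(\sum_{i=1}^tY_i^2\Bigr)^{1/2}.
\end{equation}
Since $v_1=-M$, the mixture $Q_1$ is never rejected.

\paragraph{Regret Guarantees.}
An optimization oracle takes a list of contexts, each with a vector of $K$ rewards, and returns a policy of maximal total reward. Computing $\widehat V^*$, checking \eqref{eq:test}, and each step of \eqref{eq:greedy} take one call. The infimum defining $B_k$ does not involve $\Pi$.

\begin{theorem}[The frontier is attainable]\label{thm:upper}
For every class of at most $N$ policies and every admissible profile $(\phi_\epsilon)_{\epsilon\in\mathcal E}$, \alg{} satisfies
\[
R_T(\nu)\le C\ell^2\,U_\epsilon(\nu)\,\phi_\epsilon\qquad\text{for every instance $\nu$ and every }\epsilon\in\mathcal E.
\]
It makes $\cO(\ell\sqrt{KT/d}+\ell^2)$ oracle calls.
\end{theorem}

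The main step is Lemma~\ref{lem:bias}. It bounds the clipping bias in two ways, through the unknown conditional moment and through the observed marginal moment. Combining the two gives the same program \eqref{eq:var} as the lower bound.

\section{Characterizing the Price of Adaptivity}

Theorems~\ref{thm:lower} and~\ref{thm:upper} reduce questions about adaptation to the algebra of Definition~\ref{def:adm}. For instance, when $N=K$ we have $G_{\epsilon,\epsilon'}(d/L)\le2\ell(K/L)^\rho$. The pairwise inequalities of \citet{gm26} are therefore also sufficient for multi-armed bandits, up to logarithmic factors, and they extend to $\epsilon>1$.

\paragraph{Unknown $u$.}
Let $\epsilon_\star=(\sqrt5-1)/2$, and define
\[
L_1=T\Bigl(\frac KT\Bigr)^{\frac{\epsilon}{1+2\epsilon}},\qquad
L_2=T\Bigl(\frac{Kd}T\Bigr)^{\frac{\epsilon}{1+2\epsilon}},\qquad
L_3=\begin{cases}K^{\epsilon/p^2}\,\Psi_\epsilon,&\epsilon\le\epsilon_\star,\\[1mm]
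d\,(KT/d)^{p^2/(2p^2-1)},&\epsilon\ge\epsilon_\star.\end{cases}
\]

\begin{corollary}[Minimax regret with unknown $u$]\label{cor:u}
Let $\epsilon>0$ and $L^\star_\epsilon=L_1+\min\{L_2,L_3\}$. For every class, some strategy has $\Phi_\epsilon\le C\ell^2L^\star_\epsilon$. For $\Pi_N$, every strategy has $\Phi_\epsilon\ge L^\star_\epsilon/(C\ell)$.
\end{corollary}

The case $\epsilon=1$ is \eqref{eq:variance}. The choice $\epsilon=\ell$ gives $L^\star_\epsilon=\cO(\sqrt{KdT})$. An unknown range of bounded rewards thus costs at most logarithmic factors, as it does without contexts \citep{hs23}.

Call a strategy ETC if it plays uniformly for a fixed number of rounds and then follows one policy chosen from these data.

\begin{corollary}[ETC no longer suffices]\label{cor:etc}
If $\log N\ge120\ell$, every ETC strategy for $\Pi_N$ has $\Phi_\epsilon\ge L_2/(C\ell)$.
\end{corollary}

Table~\ref{tab} compares these rates.

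\begin{table}[t]
\centering\small
\caption{Normalized regret for fixed $K$, up to powers of $\log T$.}\label{tab}
\begin{tabular}{lccc}
\toprule
&Minimax, $u$ known&Minimax, $u$ unknown&Lower bound for ETC\\
\midrule
$\epsilon=1/2$&$T^{2/3}d^{1/3}$&$T^{3/4}+T^{2/3}d^{1/3}$&$T^{3/4}d^{1/4}$\\
$\epsilon=1$&$T^{1/2}d^{1/2}$&$T^{2/3}+T^{4/7}d^{3/7}$&$T^{2/3}d^{1/3}$\\
$\epsilon=2$&$T^{1/2}d^{1/2}$&$T^{3/5}+T^{9/17}d^{8/17}$&$T^{3/5}d^{2/5}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{When Is Adaptation Free?}
For fixed $K$ and $\epsilon\le\epsilon_\star$, the rate $L^\star_\epsilon$ is of order $\Psi_\epsilon+L_1$. The price of not knowing $u$ is then additive and independent of the size of the class. Once the class is rich enough, the oracle rate absorbs it, even when $\epsilon$ is unknown too.

\begin{corollary}[Free adaptation]\label{cor:free}
Fix $K\ge2$, $\alpha\in[0,1)$ and $\bar\epsilon>0$. Let $N=K\lceil\exp(T^\alpha)\rceil$ and $T\to\infty$, and allow constants to depend on $K$. The following are equivalent.
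\begin{enumerate}[label=(\roman*),nosep]
\item For every class of $N$ policies, one strategy has $\Phi_\epsilon=\widetilde\cO(\Psi_\epsilon)$ uniformly over $\epsilon\in(0,\bar\epsilon]$.
\item For $\Pi_N$, some strategy has $\Phi_{\bar\epsilon}=\widetilde\cO(\Psi_{\bar\epsilon})$.
\item $\bar\epsilon\le(\sqrt5-1)/2$ and $\alpha\ge\bar\epsilon/(1+2\bar\epsilon)$.
\end{enumerate}
\end{corollary}

\section{Conclusions and Future Directions}

We characterized the scale-free regret guarantees of heavy-tailed contextual bandits up to a factor $\cO(\log^3T)$, and attained all of them with one oracle-efficient algorithm. The characterization is minimax over classes of a given size. A structured class, such as a linear one, may have a better frontier, and identifying the property of a class that determines its frontier is open. We also did not treat gap-dependent guarantees, or adversarial contexts and rewards, for which a single pilot phase is not enough.

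\appendix

\section{Properties of the Frontier}

\begin{lemma}\label{lem:G}
Let $G=G_{\epsilon,\epsilon'}$.
\begin{enumerate}[label=(\alph*),nosep]
\item Identity \eqref{eq:var} holds.
\item $G$ is increasing, $G(c\lambda)\le cG(\lambda)$ for $c\ge1$, and $G(1/(2K))\ge1/2$.
\item $L^\star_\epsilon\ge TF_{\epsilon,\epsilon}(L^\star_\epsilon)$. Conversely, $L\ge TF_{\epsilon,\epsilon}(L)$ implies $L\ge\max\{L^\star_\epsilon/2,\Psi_\epsilon\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $z=K\lambda^{\rho'}$. The objective is $(K\lambda)^\rho g^\rho\min\{1,zg^{-1/p'}\}^{1/p}$. If $z\ge1$, its maximum is $(K\lambda)^\rho$, at $g=1$. If $z<1$, it increases on $(0,z^{p'}]$ and is a monomial on $[z^{p'},1]$. Its maximum is then $(K\lambda)^\rho\max\{z^{\rho p'},z^{1/p}\}=(K\lambda)^\rho z^\kappa$.

(b) Use $\rho+\kappa\le1$, and $K\lambda^{\rho'}\ge K\lambda$ for $\lambda\le1$.

(c) We have $G_{\epsilon,\epsilon}(\lambda)=\min\{(K\lambda)^\rho,K^{\rho+\kappa}\lambda^{\rho(1+\kappa)}\}$, with $\kappa=\epsilon$ if $\epsilon\le\epsilon_\star$ and $\kappa=1/p$ otherwise. The numbers $L_1,L_2,L_3$ are the respective fixed points of the decreasing maps
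\[
L\mapsto T(K/L)^\rho,\qquad L\mapsto T(Kd/L)^\rho,\qquad L\mapsto TK^{\rho+\kappa}(d/L)^{\rho(1+\kappa)}.
\]
This gives the first claim. Since $L_1,L_2\le T$, it also shows that $L\ge TF_{\epsilon,\epsilon}(L)$ implies $L\ge L_1$ and $L\ge\min\{L_2,L_3\}$.

It remains to compare with $\Psi_\epsilon$. We have $L_2\ge\Psi_\epsilon$ because $\epsilon/(1+2\epsilon)<\min\{\rho,1/2\}$. For $\epsilon\le\epsilon_\star$, clearly $L_3\ge\Psi_\epsilon$. For $\epsilon>\epsilon_\star$, note that $\Psi_\epsilon\le d\,(KT/d)^{\max\{1/p,1/2\}}$ and
\begin{equation}\label{eq:golden}
\frac{p^2}{2p^2-1}>\frac12,\qquad \frac{p^2}{2p^2-1}-\frac1p=\frac{(p-1)(p^2-p-1)}{p(2p^2-1)}>0.
\end{equation}
Hence $L_3\ge\Psi_\epsilon$ in this case too.
\end{proof}

\section{Proof of the Lower Bound}

Fix a strategy for $\Pi_N$. We write $\P_i$ and $\E_i$ for the law of the interaction with an instance $\nu^i$ and its expectation.

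\paragraph{A Hidden Arm.}
This construction is the one used by \citet{gm26}. Let $\beta\in(0,1]$. The context is fixed, and every action is recommended by some policy. In $\nu^0$, action $1$ pays $1$ and the others pay $0$. For $j\ge2$, the instance $\nu^j$ differs only in that action $j$ pays $2/\beta$ with probability $\beta$. Thus $U_\epsilon(\nu^0)=1$ and $U_\epsilon(\nu^j)=2\beta^{-\rho}$.

\begin{lemma}\label{lem:arm}
If $R_T(\nu^0)\le\min\{T/2,(K-1)/(4\beta)\}$, then $R_T(\nu^j)\ge T/4$ for some $j\ge2$.
\end{lemma}

\begin{proof}
Let $n_j$ be the number of plays of action $j$. Since $R_T(\nu^0)=\sum_{j\ge2}\E_0n_j$, some $j\ge2$ has $\E_0n_j\le\min\{T/2,1/(4\beta)\}$. In $\nu^j$, every other action has gap at least $1$. On histories in which action $j$ has only paid $0$, the density of $\P_j$ with respect to $\P_0$ is $(1-\beta)^{n_j}$. Hence
\[
R_T(\nu^j)\ge\E_0\bigl[(T-n_j)(1-\beta)^{n_j}\bigr]\ge T-\E_0n_j-T\beta\,\E_0n_j\ge T/4.\qedhere
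\]
\end{proof}

\paragraph{A Hidden Policy.}
Let $\log N\ge120\ell$, $\beta\in(0,1]$ and $1/(2T)\le q\le1/(2K)$. The context has $x_N=1$. Its other coordinates are independent, and each takes every value $a\ge2$ with probability $q$, and the value $1$ otherwise. Action $1$ always pays $1$. An action $a\ge2$ pays either $2/\beta$, which we call a \emph{spike}, or $0$. The probability of a spike is $\beta q$ in $\nu^0$, and $\beta\ind\{x_i=a\}$ in $\nu^i$, for $i\in[N-1]$. For every $\epsilon>0$,
\begin{equation}\label{eq:scales}
U_\epsilon(\nu^0)=\max\{1,2q(\beta q)^{-\rho}\},\qquad U_\epsilon(\nu^i)=2\beta^{-\rho}.
\end{equation}
At every context drawn, $\pi_N$ is optimal in $\nu^0$ and $\pi_i$ is optimal in $\nu^i$. Let $\mu_i$ be the mean function of $\nu^i$, and $\Gamma^i_t=\mu_i(X_t,X_{t,i})-\mu_i(X_t,A_t)\ge0$. Then $R_T(\nu^i)=\sum_t\E_i\Gamma^i_t$.

\begin{lemma}\label{lem:policy}
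Let $t\le T$. If the regret of the first $t-1$ rounds satisfies $R_{t-1}(\nu^0)\le d/(60\ell\beta q)$, then
\[
\frac1{N-1}\sum_{i=1}^{N-1}\E_i\Gamma^i_t\ge\frac{Kq}8.
\]
In particular, $R_T(\nu^0)\le d/(60\ell\beta q)$ implies $\max_{i\ge1}R_T(\nu^i)\ge KqT/8$.
\end{lemma}

\begin{proof}
Let $\mathcal F_s$ contain the first $s$ rounds and the internal randomness of the strategy. Let $Z^i_s$ be the density of $\P_i$ with respect to $\P_0$ on $\mathcal F_s$, and let $\bar Z_s$ be its average over $i\in[N-1]$. If $A_s=1$, then $Z^i_s=Z^i_{s-1}$. If $A_s=a\ge2$, then
\begin{equation}\label{eq:increment}
Z^i_s-Z^i_{s-1}=Z^i_{s-1}\bigl(\ind\{X_{s,i}=a\}-q\bigr)\cdot
\begin{cases}1/q&\text{after a spike},\\-\beta/(1-\beta q)&\text{otherwise.}\end{cases}
\end{equation}
Let $\zeta$ be the first $s$ with $\max_iZ^i_s>N^{1/4}$, and let $\delta=N^{-1/4}\le T^{-30}$.

\emph{Step 1: no policy stands out.}
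Among the first $t-1$ rounds, let $J$ count those with $A_s\ne1$, and let $J'$ count the spikes. Every action $a\ge2$ has gap $1-2q\ge1/2$ in $\nu^0$. So $\E_0J\le2R_{t-1}(\nu^0)$, and $\E_0J'=\beta q\,\E_0J$. A spike multiplies $Z^i$ by at most $1/q$. Any other play of an action $a\ge2$ multiplies it by at most $1/(1-\beta q)\le e^{2\beta q}$. Thus $\log Z^i_s\le\Xi:=J'\log(1/q)+2\beta qJ$ for all $i$ and all $s<t$. Since $2+\log(1/q)\le3\ell$,
\[
\E_0\Xi\le6\ell\beta q\,R_{t-1}(\nu^0)\le d/10.
\]
As $\frac14\log N\ge d/5$, Markov's inequality gives $\P_0(\zeta\ge t)\ge1/2$.

\emph{Step 2: the mixture stays close to $\P_0$.}
Define
\[
D_s=\max_{a\ge2}\Bigl|\frac1{N-1}\sum_iZ^i_{s-1}\bigl(\ind\{X_{s,i}=a\}-q\bigr)\Bigr|.
\]
The coordinates of $X_s$ are independent of each other and of $\mathcal F_{s-1}$. Bounding the squared maximum by a sum of squares gives, on the event $\{\zeta\ge s\}\in\mathcal F_{s-1}$,
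\[
\E_0[D_s\mid\mathcal F_{s-1}]\le\Bigl(\frac{(K-1)q\,N^{1/2}}{N-1}\Bigr)^{1/2}\le\delta.
\]
By \eqref{eq:increment}, $\E_0\bigl[|\bar Z_s-\bar Z_{s-1}|\bigm|\mathcal F_{s-1},X_s\bigr]\le2\beta D_s$. Summing over $s\le\min\{t-1,\zeta\}$ gives $\E_0|\bar Z_{\min\{t-1,\zeta\}}-1|\le2T\delta$. Therefore
\[
\E_0\bigl[\bar Z_{t-1}\ind\{\zeta\ge t\}\bigr]\ge\tfrac12-2T\delta\ge\tfrac13.
\]

\emph{Step 3: regret in round $t$.}
Given $\mathcal F_{t-1}$, the mean of $\mu_i(X_t,X_{t,i})$ is $1+(K-1)q$. For every value of $A_t$,
\[
\frac1{N-1}\sum_iZ^i_{t-1}\mu_i(X_t,A_t)\le\max\{\bar Z_{t-1},\,2q\bar Z_{t-1}+2D_t\}\le\bar Z_{t-1}+2D_t.
\]
Since $\E_i\Gamma^i_t\ge\E_0[Z^i_{t-1}\Gamma^i_t\ind\{\zeta\ge t\}]$, the average in the statement is at least $(K-1)q/3-2\delta$. This is at least $Kq/8$, because $K-1\ge K/2$ and $Kq\ge1/T$. The last claim follows by summing over $t$, as $R_{t-1}(\nu^0)\le R_T(\nu^0)$.
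\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\epsilon,\epsilon'>0$. Write $G=G_{\epsilon,\epsilon'}$ and $L=\Phi_{\epsilon'}\le2T$. Lemma~\ref{lem:arm} with $\beta=1$ shows that $L>0$.

Apply Lemma~\ref{lem:arm} with $\beta=\min\{1,(K-1)/(4L)\}$. Since $R_T(\nu^0)\le L$, either $\Phi_\epsilon\ge R_T(\nu^0)>T/2$ or $\Phi_\epsilon\ge T\beta^\rho/8$. In both cases,
\begin{equation}\label{eq:first}
\Phi_\epsilon\ge\frac T{64}\min\{1,(K/L)^\rho\}.
\end{equation}

We next show that
\begin{equation}\label{eq:second}
\Phi_\epsilon\ge\frac{T}{C\ell}\min\{1,G(d/L)\}.
\end{equation}
If $\log N<120\ell$, then $G(d/L)\le121\ell(K/L)^\rho$, and \eqref{eq:first} suffices. Otherwise, take $g\in(0,1]$ and set
\[
\lambda=\min\Bigl\{\frac1{2K},\frac d{120\ell L}\Bigr\},\qquad
q=\min\Bigl\{\frac1{2K},\frac{(\lambda g)^{\rho'}}g\Bigr\},\qquad
\beta=\frac{\lambda g}q.
\]
Then $q\ge\lambda\ge1/(2T)$ and $\beta\le1$, so the hidden-policy construction applies. By \eqref{eq:scales}, $U_{\epsilon'}(\nu^0)\le2/g$. Hence $R_T(\nu^0)\le2L/g\le d/(60\ell\beta q)$, and Lemma~\ref{lem:policy} gives
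\[
\Phi_\epsilon\ge\frac{KqT}{16}\beta^\rho=\frac T{16}(K\lambda g)^\rho(Kq)^{1/p}
\ge\frac T{32}(K\lambda g)^\rho\min\Bigl\{1,\frac{K(\lambda g)^{\rho'}}g\Bigr\}^{1/p}.
\]
Maximizing over $g$ yields $\Phi_\epsilon\ge TG(\lambda)/32$. By Lemma~\ref{lem:G}(b), $G(\lambda)\ge\min\{1/2,G(d/L)/(120\ell)\}$. This proves \eqref{eq:second}.

Together, \eqref{eq:first} and \eqref{eq:second} give $C\ell\,\Phi_\epsilon\ge TF_{\epsilon,\epsilon'}(\Phi_{\epsilon'})\ge TF_{\epsilon,\epsilon'}(C\ell\,\Phi_{\epsilon'})$.
\end{proof}

\section{Proof of the Regret Upper Bound of \alg}\label{app:upper}

Fix $\epsilon\in\mathcal E$ and an instance with $\sigma:=U_\epsilon(\nu)\in(0,\infty)$. We may assume $\phi_\epsilon<T$, since the regret is always at most $2\sigma T$. Admissibility and Lemma~\ref{lem:G}(c) then give, for all $\epsilon'\in\mathcal E$,
\begin{equation}\label{eq:adm}
(K/n_0)^\rho\le\frac{\phi_\epsilon}T,\qquad
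G_{\epsilon,\epsilon'}\Bigl(\frac d{\phi_{\epsilon'}}\Bigr)\le\frac{\phi_\epsilon}T,\qquad
\phi_{\epsilon'}\ge\Psi_{\epsilon'}\ge\sqrt{KdT},\qquad \phi_{\epsilon'}\ge\frac{n_0}2.
\end{equation}

Given the pilot, the algorithm interacts with the instance whose rewards are clipped at $\pm M$. This instance also has scale at most $\sigma$. Let $V(\pi)$ be the expected clipped reward of $\pi$, and put $V^*=\max_\pi V(\pi)$ and $\Reg(\pi)=V^*-V(\pi)\in[0,2\sigma]$. Define
\[
w_k(x,\pi)=\frac1{KQ_k(\pi(x)|x)},\qquad\omega_k(\pi)=\E\,w_k(X,\pi).
\]
Each mixture contains all constant policies, so $w_k\le s_k/\Delta_k$. For a batch of size $n$ in epoch $k$, let
\[
\gamma=\frac{4d\tau}n=\frac{\Delta_k}{512},\qquad H(\pi)=\frac{\E[\xi(\pi)^2]}\tau,
\]
where expectations of $\xi$ are conditional on the history before the batch.

\subsection{Concentration}

\begin{lemma}\label{lem:good}
The following hold on an event $\mathcal G$ of probability at least $1-5T^{-2}$.
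\begin{enumerate}[label=(G\arabic*),nosep]
\item A fresh unclipped reward $Y$ under $Q_1$ satisfies $\P(|Y|>M)\le16\ell/n_0$, and $\E\bigl[|[Y]_M|^{p'}\bigr]\le32\ell\,\widehat U_{\epsilon'}^{p'}$ for all $\epsilon'>0$.
\item In every completed estimation batch and for all $\pi$, $|\widehat V(\pi)-\E\xi(\pi)|\le H(\pi)+\gamma$ and $|\widehat H(\pi)-H(\pi)|\le H(\pi)/2+2\gamma$.
\item For every mixture built and all $\pi$, $\frac12(1+\omega_k(\pi))\le1+\widehat\omega_k(\pi)\le\frac32(1+\omega_k(\pi))$.
\item For every mixture built and all $t>n_0$, $\bigl|\sum_{i\in\mathcal T_k(t)}(Y_i-V(Q_k))\bigr|\le17\ell S_t$.
\end{enumerate}
Items (G2)--(G4) concern only the case $M>0$.
\end{lemma}

\begin{proof}
(G1) Let $f(y)=\P(|Y|>y)$ and $c(y)=\#\{t\le n_0:|Y_t|>y\}$. By the quantile transform, we may assume that $|Y_t|>y$ if and only if $\upsilon_t<f(y)$, with $\upsilon_t$ independent and uniform on $[0,1]$. Let $j\ge1$ be an integer with $16\ell j\le n_0$. By Chernoff's bound, the probability that fewer than $j$ of the $\upsilon_t$ lie below $16\ell j/n_0$ is at most $e^{-16\ell j/8}=T^{-2j}$. These probabilities sum to at most $2T^{-2}$. Outside these events, taking $j=c(y)+1$ shows that $f(y)\le16\ell(c(y)+1)/n_0$ for all $y\ge0$. The case $y=M$ is the first claim. For $y<M$ we have $c(y)\ge1$, so $f(y)\le32\ell c(y)/n_0$. Integrating against $p'y^{p'-1}$ over $[0,M)$ gives the second claim.

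(G2) and (G3) Let $\bar Z$ be the mean of $n$ independent copies of a variable $Z$ with $|Z|\le b$. From $e^z\le1+z+z^2$ for $|z|\le1$ and Markov's inequality, with probability at least $1-2e^{-y}$,
\[
|\bar Z-\E Z|\le\E[Z^2]/b+by/n.
\]
If $0\le Z\le b$, using $2b$ in place of $b$ gives the bound $\E Z/2+2by/n$. We apply these bounds conditionally on the past. Each batch can be regarded as drawn in full when it starts, so interruptions do not matter.

For (G2), take $Z=\xi(\pi)$ and $Z=\xi(\pi)^2/\tau$, with $b=\tau$ and $y=4d$. The failure probability for one batch is at most $8N(NT)^{-4}\le T^{-4}$.

For (G3), the case $k=1$ is exact. For later mixtures, $W$ is fixed before the $m$ contexts are drawn. There are at most $(2N)^W$ choices of $(\pi_{K+1},\dots,\pi_W,\pi)$. For each, take $Z=1/(KQ(\pi(X)|X))\in[0,W/K]$, where $Q$ is the resulting mixture, and $y=4dW$. The deviation is at most $\E Z/2+8dW^2/(Km)\le(\E Z+1)/2$. The failure probability is at most $2(2N)^W(NT)^{-4W}\le T^{-4}$.

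At most $T$ batches of either kind are started, so (G2) and (G3) fail with total probability at most $T^{-3}$.

(G4) Let $|\eta|\le1/(2M)$. Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$, the process
\[
\exp\Bigl(\sum_{i\in\mathcal T_k(t)}\bigl(\eta(Y_i-V(Q_k))-\eta^2Y_i^2\bigr)\Bigr)
\]
is a supermartingale. By Ville's inequality, it stays below $T^4$ with probability at least $1-T^{-4}$. Take a union bound over $k\le T$ and $\eta=\pm2^{-j}/M$ with $j\in[T]$, at a cost of $2T^{-2}$. Since $M\le S_t\le M\sqrt T$, one of these values has $1/|\eta|\in[2S_t,4S_t]$. The absolute value in (G4) is then at most $|\eta|S_t^2+4\ell/|\eta|\le17\ell S_t$.
\end{proof}

\subsection{One Epoch}

Assume $M>0$. The first lemma is deterministic. The other three hold on $\mathcal G$.

\begin{lemma}[Cover]\label{lem:cover}
Whenever $Q_{k+1}$ is built, every $\pi\in\Pi$ satisfies
\[
\widehat V(\pi)+\Delta_{k+1}\widehat\omega_{k+1}(\pi)\le\widehat V(Q_{k+1})+3\ell\Delta_{k+1}.
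\]
\end{lemma}

\begin{proof}
Write $s=s_{k+1}$. Since $Q_{k+1}(a|x)=c_W(x,a)/W$, the left side equals $\Lambda:=\widehat V(\pi)+s\,\widehat\E[1/c_W(X,\pi(X))]$. Counts only increase, so \eqref{eq:greedy} gives
\[
\Lambda\le\widehat V(\pi_j)+s\,\widehat\E[1/c_{j-1}(X,\pi_j(X))]\qquad(K<j\le W).
\]
Also $\widehat V(\pi)\le\widehat V(Q_1)+s$ and $c_W\ge1$, so $K\Lambda\le\sum_{j\le K}\widehat V(\pi_j)+2Ks$. For each $x$,
\[
\sum_{j=K+1}^W\frac1{c_{j-1}(x,\pi_j(x))}=\sum_{a=1}^K\ \sum_{i=1}^{c_W(x,a)-1}\frac1i\le K(1+\log W).
\]
Adding these bounds and dividing by $W$ gives $\Lambda\le\widehat V(Q_{k+1})+\Delta_{k+1}(3+\log W)$. Finally, $W\le m\le T$ and $3+\ell\le3\ell$.
\end{proof}

\begin{lemma}[Variance test]\label{lem:test}
A completed batch that passes \eqref{eq:test} has $H(\pi)\le28\gamma(1+\omega_k(\pi))$ for all $\pi$. A completed batch with $n\Delta_k\ge2^{10}\sigma\Psi_\epsilon$ passes \eqref{eq:test}.
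\end{lemma}

\begin{proof}
The threshold in \eqref{eq:test} is $8\gamma(1+\widehat\omega_k)$. If the batch passes, (G2) and (G3) give $H\le2\widehat H+4\gamma\le24\gamma(1+\omega_k)+4\gamma$.

For the second claim, let $r=\min\{p,2\}$, so that $\Psi_\epsilon=T^{1/r}(Kd)^{1-1/r}$. Since $n\le T$, the hypothesis gives $\gamma\ge\sigma(4Kd/n)^{1-1/r}$. As $\tau=n\gamma/(4d)$, this is equivalent to
\begin{equation}\label{eq:long}
\sigma^r(K/\tau)^{r-1}\le\gamma.
\end{equation}
Using $|\xi|\le\tau$ and $w^{r-1}\le1+w$, we obtain
\[
H(\pi)\le\tau^{1-r}\E|\xi(\pi)|^r\le\sigma^r(K/\tau)^{r-1}\,\E\bigl[w_k(X,\pi)^{r-1}\bigr]\le\gamma(1+\omega_k(\pi)).
\]
Hence $\widehat H\le\frac32H+2\gamma\le4\gamma(1+\omega_k)\le8\gamma(1+\widehat\omega_k)$.
\end{proof}

Set $\Delta^*=2^{26}\ell\sigma\phi_\epsilon/T$, and let $k^*$ be the first index with $\Delta_{k^*}\le\Delta^*$.

\begin{lemma}[Clipping bias]\label{lem:bias}
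In every batch of an epoch $k<k^*$ and for all $\pi$, $|\E\xi(\pi)-V(\pi)|\le\gamma(1+\omega_k(\pi))$.
\end{lemma}

\begin{proof}
Write $w(x)=w_k(x,\pi)$. Let $Y$ be the reward of action $\pi(X)$, clipped at $\pm M$. Then $\E\xi(\pi)=\E\bigl[[Y]_{\tau/(Kw(X))}\bigr]$. So the bias is at most $\E h(X)$, where
\[
h(x)=\E\Bigl[\Bigl(|Y|-\frac\tau{Kw(x)}\Bigr)_+\Bigm|X=x\Bigr].
\]
Suppose that $\E h(X)>\gamma(1+\omega_k(\pi))$. We will show that $\Delta_k\le\Delta^*$, which contradicts $k<k^*$.

Let $\mathcal B=\{x:h(x)>\gamma w(x)\}$ and $\bar w=\sup_{\mathcal B}w$. The complement of $\mathcal B$ contributes at most $\gamma\omega_k(\pi)$ to $\E h(X)$. Therefore
\begin{equation}\label{eq:badset}
\E\bigl[h(X)\ind\{X\in\mathcal B\}\bigr]>\gamma,\qquad\sup_{\mathcal B}h\ge\gamma\max\{1,\bar w\}.
\end{equation}
Choose $\epsilon'\in\mathcal E$ such that $z:=\max\{s_k,\widehat U_{\epsilon'}\}$ satisfies $\phi_{\epsilon'}z\le2B_k$. Set
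\[
\lambda=2^{12}d/\phi_{\epsilon'},\qquad g=\gamma\bar w/z.
\]
Since $\bar w\le s_k/\Delta_k$, we have $g\in(0,1]$. Since $n\Delta_k\ge B_k$, we have $\tau\ge z/\lambda$. Hence $Kw/\tau\le K\lambda g/\gamma$ on $\mathcal B$. The inequality $(y-b)_+\le y^\theta b^{1-\theta}$ holds for all $y\ge0$, $b>0$ and $\theta\ge1$. It gives
\begin{equation}\label{eq:h}
h(x)\le\E[|Y|^\theta\mid X=x]\,(K\lambda g/\gamma)^{\theta-1}\qquad(x\in\mathcal B,\ \theta\ge1).
\end{equation}

\emph{Conditional moment.} Take $\theta=p$ in \eqref{eq:h} and use the second part of \eqref{eq:badset}. This gives $\gamma^p\max\{1,\bar w\}\le\sigma^p(K\lambda g)^{p-1}$, that is,
\begin{equation}\label{eq:cond}
\gamma\le\sigma(K\lambda g)^\rho\min\{1,1/\bar w\}^{1/p}.
\end{equation}

\emph{Marginal moment.} Uniform play agrees with $\pi$ with probability $1/K$ at every context. So (G1) gives $\E|Y|^{p'}\le32\ell Kz^{p'}$. Take $\theta=p'$ in \eqref{eq:h} and use the first part of \eqref{eq:badset}. This gives $\gamma^{p'}\le32\ell(Kz)^{p'}(\lambda g)^{p'-1}$, and hence
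\begin{equation}\label{eq:marg}
\frac1{\bar w}=\frac\gamma{zg}\le32\ell\,\frac{K(\lambda g)^{\rho'}}g.
\end{equation}

Substitute \eqref{eq:marg} into \eqref{eq:cond}. By Lemma~\ref{lem:G}(a),(b) and \eqref{eq:adm},
\[
\gamma\le32\ell\sigma\,G_{\epsilon,\epsilon'}(\lambda)\le2^{17}\ell\sigma\,G_{\epsilon,\epsilon'}(d/\phi_{\epsilon'})\le2^{17}\ell\sigma\phi_\epsilon/T.
\]
Thus $\Delta_k=512\gamma\le\Delta^*$.
\end{proof}

\begin{lemma}[Induction over epochs]\label{lem:induction}
For $k\le k^*$, each of the following holds once the quantities in it have been defined:
\begin{enumerate}[label=(\alph*),nosep]
\item $\Delta_k(1+\omega_k(\pi))\le4\Reg(\pi)+16\ell\Delta_k$ for all $\pi$;
\item $\Reg(Q_k)\le11\ell\Delta_k$;
\item $V^*-15\ell\Delta_k\le v_k\le\max\{-M,V^*-11\ell\Delta_k\}$;
\item $s_k\le3\sigma+5\ell\Delta_k$.
\end{enumerate}
Moreover, no $Q_k$ with $k\le k^*$ is ever rejected.
\end{lemma}

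\begin{proof}
For $k=1$, the four claims follow from $\omega_1\equiv1$, $|V|\le M$ and $s_1=\Delta_1=2M$.

Assume them for some $k<k^*$, and write $\Delta=\Delta_{k+1}$. For the batch that passes the test, (G2) and Lemmas~\ref{lem:test} and~\ref{lem:bias} give $|\widehat V(\pi)-V(\pi)|\le30\gamma(1+\omega_k(\pi))$. Since $30\gamma\le\Delta_k/16$, claim (a) yields
\begin{equation}\label{eq:error}
|\widehat V(\pi)-V(\pi)|\le\tfrac14\Reg(\pi)+2\ell\Delta.
\end{equation}
By linearity, \eqref{eq:error} also holds for mixtures. It implies $|\widehat V^*-V^*|\le2\ell\Delta$, which gives (c) for $k+1$. It also gives (d), because
\[
s_{k+1}\le\Delta+\widehat V^*-\widehat V(Q_1)\le\tfrac54\Reg(Q_1)+5\ell\Delta.
\]
Combining \eqref{eq:error} with Lemma~\ref{lem:cover}, we get for all $\pi$
\[
\tfrac34\Reg(Q_{k+1})+\Delta\bigl(1+\widehat\omega_{k+1}(\pi)\bigr)\le\tfrac54\Reg(\pi)+8\ell\Delta.
\]
Together with (G3), this gives (a). Choosing $\pi$ with $\Reg(\pi)=0$ gives (b).

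Finally, (b), (c) and $V(Q_k)\ge-M$ imply $V(Q_k)\ge v_k$. By (G4), condition \eqref{eq:reject} never holds for $Q_k$.
\end{proof}

\subsection{Summing the Regret}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Number of epochs and oracle calls.}
For every $\epsilon'\in\mathcal E$, we have $\widehat U_{\epsilon'}\ge M/n_0$ and $\phi_{\epsilon'}\ge n_0/2$. Thus $B_k\ge M/2$ and $B_k/\Delta_k\ge2^{k-3}$. There are therefore $\cO(\ell)$ epochs, each with $\cO(\ell)$ tests. A cover is built only after $m\le T$ rounds have been played, so it takes at most $W\le\sqrt{KT/d}$ calls. This proves the bound on oracle calls.

\emph{Reduction to the clipped instance.}
The regret is at most the expected sum, over the rounds, of the unclipped suboptimality of the mixture played. The pilot contributes at most $2\sigma n_0\le4\sigma\phi_\epsilon$. The complement of $\mathcal G$ contributes at most $10\sigma/T$. On $\mathcal G$, by (G1), the unclipped reward of any policy exceeds $M$ in absolute value with probability at most $16\ell K/n_0$. By H\"older's inequality and \eqref{eq:adm}, clipping changes each value by at most
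\[
\sigma(16\ell K/n_0)^\rho\le16\ell\sigma\phi_\epsilon/T.
\]
This costs at most $32\ell\sigma\phi_\epsilon$ in total, and it settles the case $M=0$. It remains to bound, on $\mathcal G$ and for $M>0$, the sum of $\Reg(Q_k)$ over the rounds after the pilot.

\emph{Mixtures with $k<k^*$.}
By Lemma~\ref{lem:induction}, a rejection can only occur after $Q_{k^*}$ has been built, and $Q_{k^*}$ is never rejected. So $Q_k$ is played only during epoch $k$. That epoch has three parts.
\begin{itemize}[nosep]
\item The first batch has at most $2B_k/\Delta_k\le2\phi_\epsilon(s_k+\widehat U_\epsilon)/\Delta_k$ rounds, as $B_k\ge s_k\ge\Delta_k$.
\item The later batches have total length at most four times that of the last failed batch. By Lemma~\ref{lem:test}, this is at most $2^{12}\sigma\Psi_\epsilon/\Delta_k$.
\item Collecting contexts takes at most $\min\{m,T\}\le\sqrt{mT}\le\sqrt{17KdT}\,s_{k+1}/\Delta_{k+1}$ rounds.
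\end{itemize}
By \eqref{eq:adm} and Lemma~\ref{lem:induction}(d), the epoch lasts at most $C\phi_\epsilon\bigl(\ell+(\sigma+\widehat U_\epsilon)/\Delta_k\bigr)$ rounds. Each round costs at most $\min\{2\sigma,11\ell\Delta_k\}$. So the epoch costs $\cO(\ell)\phi_\epsilon(\sigma+\widehat U_\epsilon)$, and all these epochs together cost $\cO(\ell^2)\phi_\epsilon(\sigma+\widehat U_\epsilon)$.

\emph{Mixtures with $k\ge k^*$.}
The promised values are nondecreasing, so $v_k\ge v_{k^*}\ge V^*-15\ell\Delta^*$. Suppose that $Q_k$ is played $n\ge1$ times. It had not been rejected after $n-1$ plays. Hence \eqref{eq:reject} and (G4) give $(n-1)(v_k-V(Q_k))\le34\ell S_T$, and
\[
n\Reg(Q_k)\le15\ell\Delta^*n+34\ell S_T+2\sigma.
\]
The sum over these $\cO(\ell)$ mixtures is $\cO(\ell^2)(\sigma\phi_\epsilon+S_T)$.

\emph{Taking expectations.}
Jensen's inequality gives $\E\widehat U_\epsilon\le\sigma$. With $r=\min\{p,2\}$, it also gives
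\[
\E S_T\le\E\Bigl(\sum_t|Y_t|^r\Bigr)^{1/r}\le\sigma T^{1/r}\le\sigma\Psi_\epsilon\le\sigma\phi_\epsilon.
\]
Adding all contributions, $R_T(\nu)\le C\ell^2\sigma\phi_\epsilon$.
\end{proof}

\section{Proofs of the Oracle Rate and of the Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
\emph{Upper bound.}
Let $\sigma=u^{1/p}$. If $\epsilon>1$, then $U_1\le U_\epsilon\le\sigma$ and $\Psi_1=\Psi_\epsilon$, so it suffices to treat $\epsilon\le1$. Run Algorithm~\ref{alg} without the pilot and the safeguard, with $M=\sigma T^{1/p}$ and $B_k=2^{10}\sigma\Psi_\epsilon$. Clipping at $\pm M$ changes each value by at most $\sigma^pM^{1-p}\le\sigma\Psi_\epsilon/T$. Items (G2) and (G3) hold with probability at least $1-T^{-3}$, with the same proof. On this event, every completed batch passes the test and satisfies \eqref{eq:long} with $r=p$, by Lemma~\ref{lem:test}. With $h$ as in Lemma~\ref{lem:bias},
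\[
\E h(X)\le\sigma^p(K/\tau)^{p-1}\,\E\bigl[w_k(X,\pi)^{p-1}\bigr]\le\gamma(1+\omega_k(\pi)).
\]
So the conclusion of Lemma~\ref{lem:bias} holds for every completed batch, and claims (a)--(d) of Lemma~\ref{lem:induction} hold for all $k$. Since $B_k\ge M$, there are $\cO(\ell)$ epochs. As in Appendix~\ref{app:upper}, epoch $k$ lasts at most $C\Psi_\epsilon(\ell+\sigma/\Delta_k)$ rounds and costs $\cO(\ell)\sigma\Psi_\epsilon$.

\emph{Lower bound for $\epsilon\le1$.}
If $\log N\ge120\ell$, use Lemma~\ref{lem:policy} with $q=1/(2K)$ and $\beta=Kd/T$. Otherwise, use Lemma~\ref{lem:arm} with $\beta=K/T$. In both cases, all instances have scale at most $2\beta^{-\rho}$. One of them has regret at least $T/(30\ell)$ in the first case. One has regret at least $T/8$ in the second case, where $d\le121\ell$. Multiplying all rewards by $u^{1/p}\beta^\rho/2$ gives the claim.

\emph{Lower bound for $\epsilon>1$.}
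We use the lower bound of \citet[Theorem~5.1 and its proof]{agarwal12}. If $Kj\le T$ and the class consists of all maps from $j$ contexts to $[K]$, then every strategy has regret at least $\sqrt{KjT}/C$ on some instance with rewards in $\{0,1\}$. Take $j=\lfloor\min\{d,\log N/\log K\}\rfloor\ge d/(4\ell)$. List these $K^j\le N$ maps as $f_1,\dots,f_N$, with repetitions. Sending context $i$ to $(f_1(i),\dots,f_N(i))$ embeds this problem in $\Pi_N$. Multiplying the rewards by $u^{1/p}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:u}]
Apply Theorems~\ref{thm:lower} and~\ref{thm:upper} with $\mathcal E=\{\epsilon\}$, together with Lemma~\ref{lem:G}(c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:etc}]
Let $n$ be the length of the exploration phase. The instance $\nu^0$ of Lemma~\ref{lem:arm} gives $\Phi_\epsilon\ge n/2$. So we may assume $n\le L_2/2\le T/2$. Use the hidden-policy instances with $q=1/(2K)$ and $\beta=Kd/(30\ell L_2)\le1$. Then $R_n(\nu^0)\le n\le d/(60\ell\beta q)$. By Lemma~\ref{lem:policy}, the regret in round $n+1$, averaged over $i$, is at least $1/16$. All later rounds use the same policy, so $R_T(\nu^i)\ge T/32$ for some $i$. Hence
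\[
\Phi_\epsilon\ge\frac{T\beta^\rho}{64}\ge\frac{T(Kd/L_2)^\rho}{1920\ell}=\frac{L_2}{1920\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Here $T^\alpha\le d=\widetilde\cO(T^\alpha)$. Clearly (i) implies (ii).

\emph{(ii) implies (iii).}
Take $\epsilon=\bar\epsilon$. By Corollary~\ref{cor:u}, (ii) forces $L^\star_\epsilon=\widetilde\cO(\Psi_\epsilon)$. The ratio $L_2/\Psi_\epsilon$ grows as a positive power of $T$. If $\epsilon>\epsilon_\star$, so does $L_3/\Psi_\epsilon$, by \eqref{eq:golden}. Hence $\epsilon\le\epsilon_\star$. In that case, $L_1/\Psi_\epsilon$ equals $T^{\rho\left(\frac\epsilon{1+2\epsilon}-\alpha\right)}$ up to logarithmic factors. So $\alpha\ge\epsilon/(1+2\epsilon)$.

\emph{(iii) implies (i).}
By Theorem~\ref{thm:upper}, it suffices to show that $\phi_\epsilon=2K\Psi_\epsilon$ is admissible on $(0,\bar\epsilon]$. Let $\epsilon,\epsilon'\le\bar\epsilon$. Then $\epsilon(1+\epsilon')\le1$, so $\kappa=\rho p'$. For $\lambda=d/\phi_{\epsilon'}$, we have $K\lambda=(Kd/T)^{1/p'}/(2K)$. Therefore
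\[
G_{\epsilon,\epsilon'}(\lambda)\le(K\lambda)^\rho(K\lambda^{\rho'})^{\rho p'}=K^\rho(K\lambda)^{\rho p'}\le(Kd/T)^\rho.
\]
Moreover, $d\ge T^{\epsilon'/(1+2\epsilon')}=T^{\rho'/(1+\rho')}$ gives $\phi_{\epsilon'}\ge T(d/T)^{\rho'}\ge T/d$. Hence $(K/\phi_{\epsilon'})^\rho\le(Kd/T)^\rho$ as well. We conclude that $TF_{\epsilon,\epsilon'}(\phi_{\epsilon'})\le2\Psi_\epsilon\le\phi_\epsilon$.
\end{proof}

\end{document}
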